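# Limits of stability: Kernel interpolation with separated points on non-Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For translation invariant kernels with native space $H^\tau(\mathbb R^d)$, the uniform convergence rate $n^{-s/d}$, $s=\tau-d/2$, is known to pass from a cube to every bounded domain. We show that this statement cannot in general be strengthened to quasi-uniform points.

On a bounded connected domain, suitable sets of at most $n$ points with separation distance at least $q\le cn^{-1/d}$ achieve the error $n^{-s/d}+q^2$ for $d=2$ and $n^{-s/d}+q$ for $d\ge3$. An explicit cusp shows that nothing better is possible. Both statements hold up to logarithmic factors. Quasi-uniform points with the optimal rate exist on all bounded domains if and only if $s<2$ for $d=2$, or $s<1$ for $d\ge3$. For $d\ge2$, all $P$-greedy sequences on all compact domains are quasi-uniform if and only if $s<1$.

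On bounded planar sets with a segment condition, which allows ordinary cusps, we prove that exact $P$-greedy points are quasi-uniform for every $s$. For $s>1$ this can fail for the weak algorithm with a small parameter.

## 1 Introduction

Let $d\ge2$, and let $k(x,y)=\Phi(x-y)$ be a real, continuous, symmetric kernel on $\mathbb R^d$ with
$$\hat\Phi(\xi)\asymp(1+|\xi|^2)^{-\tau},\qquad s:=\tau-d/2>0 .$$
These assumptions hold throughout, and the Matérn kernels are the standard examples. The kernel is strictly positive definite, and its reproducing kernel Hilbert space $\mathcal H$, with norm $\|\cdot\|$, is norm equivalent to $H^\tau(\mathbb R^d)$.

The worst-case error of interpolation in a finite set $X$ is the *power function*
$$P_X(x)=\sup\{|f(x)|:\ \|f\|\le1,\ f|_X=0\}.$$
We write $\|P_X\|_\Omega:=\sup_\Omega P_X$. This quantity is unchanged if $k$ is restricted to $\Omega\supset X$ (Wenzel et al., 2022, Lemma 2). Since $f$ and $-f$ give the same data when $f|_X=0$, lower bounds on $P_X$ apply to every method that uses these samples.

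The distribution of $X\subset\Omega$ is described by the *fill distance* and the *separation distance*,
$$h_{X,\Omega}:=\sup_{x\in\Omega}\operatorname{dist}(x,X),\qquad q_X:=\min_{x\ne x'\in X}|x-x'| .$$
A sequence of sets is *quasi-uniform* if the ratio $h_{X,\Omega}/q_X$ stays bounded. A *domain* is an open connected set, and a *compact domain* is the closure of a bounded one.

On bounded Lipschitz domains, $n$ quasi-uniform points give the optimal error $n^{-s/d}$. Wenzel, Santin and Haasdonk (2022) proved that this rate is stable under passing to arbitrary subsets, where the $P$-greedy algorithm attains it. In their experiments with Matérn kernels on a domain with two cusps, the greedy points also appeared to be quasi-uniform. They left the point distribution on non-Lipschitz domains open.

We determine how far their theorem extends in this direction.

1. We find the optimal trade-off between error and separation, up to logarithms, for a scale of classes of domains (Theorem 4). On one explicit cusp, quasi-uniform points cannot converge with an algebraic order above $n^{-1}$ if $d=2$, or above $n^{-1/d}$ if $d\ge3$, however large $s$ is.
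2. For $s\ge1$, the separation distance of exact $P$-greedy points on a compact domain can be as small as $n^{-s/d+o(1)}$, and this exponent is sharp (Theorem 6).
3. Exact $P$-greedy points are quasi-uniform on bounded planar sets with a segment condition (Theorem 7), which proves the numerical observation above. On that same test domain and for $s>1$, weak greedy points with a small parameter can cluster, and we find the sharp exponent (Proposition 8).

The three Matérn kernels of Wenzel et al. (2022) fall into three different regimes in the plane:

| Smoothness | Rate-optimal quasi-uniform points exist on every bounded domain | Exact $P$-greedy is quasi-uniform on every compact domain |
|---|---|---|
| $s<1$ (basic, $s=1/2$) | yes | yes |
| $1\le s<2$ (linear, $s=3/2$) | yes | no |
| $s\ge2$ (quadratic, $s=5/2$) | no | no |

Section 2 collects background and discusses related work. Section 3 removes clusters from point sets in a setting without kernels. Section 4 contains the main result and its applications, Section 5 treats greedy points on planar cusps, and Section 6 concludes.

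## 2 Background

We fix some notation. The constants $c,C>0$ may change from line to line, and balls $B(z,\delta)$ are closed. Let $\chi$ be smooth with support in the open unit ball, $0\le\chi\le1$, and $\chi=1$ on $B(0,1/2)$. Put $m:=\lfloor s\rfloor$, let $\mathbb P_m$ denote the polynomials of degree at most $m$, and set $M:=\dim\mathbb P_m$. We write $|f|_\tau:=\||\xi|^\tau\hat f\|_{L^2}$. For $0<\delta\le1$ and $\nu\in\{1,2\}$ let
$$\ell_\nu(\delta):=\begin{cases}\sqrt{\log(e/\delta)},&s=\nu,\\ 1,&s\ne\nu,\end{cases}\qquad \omega(\delta):=\delta^{\min(s,1)}\ell_1(\delta),$$
and let $\omega(\delta):=1$ for $\delta>1$. Then $\omega$ is nondecreasing and $\omega(2\delta)\le2\omega(\delta)$.

### 2.1 Greedy kernel interpolation

For a sequence $x_1,x_2,\ldots$ in an infinite set $\Omega$, write $X_n:=\{x_1,\dots,x_n\}$, $P_n:=P_{X_n}$ and $\sigma_n:=\|P_n\|_\Omega$. The sequence is a *weak $P$-greedy run* with parameter $\gamma\in(0,1]$ if $P_n(x_{n+1})\ge\gamma\sigma_n$ for all $n\ge0$. The run is *exact* if $\gamma=1$.

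By Wenzel et al. (2022, Theorem 8) and the standard rate on cubes, every weak run on a subset of a fixed cube satisfies
$$\sigma_n\le C\gamma^{-2}n^{-s/d},\tag{1}$$
where $C$ depends only on $k$ and the cube.

Scaling gives $\|\varphi((\cdot-z)/\delta)\|\le C_\varphi\delta^{-s}$ for $\varphi\in C_c^\infty$ and $\delta\le1$. Taking $\varphi=\chi$, we obtain
$$P_X(x)\ge c\min(1,\operatorname{dist}(x,X))^s,\qquad\text{hence}\quad\|P_X\|_\Omega\ge c|X|^{-s/d}\ \text{ if $\Omega$ contains a ball.}\tag{2}$$

The Newton basis $v_1,v_2,\dots$ (Müller and Schaback, 2009) is the Gram–Schmidt orthonormalization of $k(\cdot,x_1),k(\cdot,x_2),\dots$. It satisfies $P_{i-1}^2=v_i^2+P_i^2$, and therefore
$$\|v_i\|=1,\qquad v_i|_{X_{i-1}}=0,\qquad v_i(x_i)=P_{i-1}(x_i),\qquad\sum_{j\ge i}v_j^2\le\sigma_{i-1}^2\ \text{ on }\Omega.\tag{3}$$

### 2.2 Local polynomial approximation

The following estimates are standard and involve no assumption on a domain.

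**Lemma 1.** *Let $0<\delta\le1$.*

1. *If $\|f\|\le1$ and $B$ is a ball of radius $\delta$, there is $p\in\mathbb P_m$ with $|f-p|\le C\delta^s$ and $|D^\nu p|\le C\ell_\nu(\delta)$ on $B$ for $\nu=1,2$. If $s>1$, also $|\nabla(f-p)|\le C\delta^{s-1}$ on $B$. Moreover, $|f(x)-f(x')|\le C\omega(|x-x'|)$.*
2. *Every nonempty set $S$ of diameter at most $\delta$ has a subset $Z_S$ with $|Z_S|\le M$ and coefficients $|c_z(x)|\le2$ such that*
$$\Big|f(x)-\sum_{z\in Z_S}c_z(x)f(z)\Big|\le C\delta^s\|f\|\qquad(x\in S,\ f\in\mathcal H).$$
3. *Let $\Delta_af:=f(\cdot+a)-f$. Then $|\Delta_a^{m+1}\Delta_vf|\le\beta(a,v)|f|_\tau$, where $\beta(a,v)\to0$ as $v\to0$, uniformly for bounded $a$. If $s>1$, then $\beta(a,v)\le C|v||a|^{s-1}$.*

*Proof.* 1. Write $f=f_0+f_1$, where $\hat f_0$ is the restriction of $\hat f$ to $|\xi|\le1/\delta$. By Cauchy–Schwarz, $|f_1|\le C\delta^s$, and $|\nabla f_1|\le C\delta^{s-1}$ if $s>1$. Likewise $|D^jf_0|$ is bounded by $C$, $C\sqrt{\log(e/\delta)}$ or $C\delta^{s-j}$ for $j<s$, $j=s$ or $j>s$, respectively. The Taylor polynomial $p$ of $f_0$ of degree $m$ at the center of $B$ has the stated properties. They imply the modulus of continuity, since $p$ is constant if $s<1$.

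2. Take a basis of $\mathbb P_m|_S$, and choose $Z_S$ so that the absolute Vandermonde determinant is at least half its supremum. By Cramer's rule, the Lagrange functions $c_z$ are bounded by $2$ on $S$. Now apply part 1.

3. By Cauchy–Schwarz we may take
$$\beta(a,v)^2=C\int\min(1,|a||\xi|)^{2m+2}\min(1,|v||\xi|)^2|\xi|^{-2\tau}\,d\xi .$$
Since $0<s<m+1$, the first claim follows by dominated convergence. For the second, bound the second minimum by $|v||\xi|$ and rescale. ∎

### 2.3 Related work

De Marchi et al. (2005) introduced the $P$-greedy algorithm and the bump argument behind (2). Santin and Haasdonk (2017) obtained the optimal rate from the reduced basis estimates of Binev et al. (2011) and DeVore et al. (2013). The bound (1) extends this to arbitrary subsets. Neumayer et al. (2026) recently compared sampling and Gelfand widths for all bounded kernels. These rate comparisons put no constraint on the separation of the nodes.

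The closest earlier result is that of Wenzel et al. (2021, Section 5): for $s>1$, every weak run on a compact Lipschitz domain is quasi-uniform. Its proof bounds gradients by sampling inequalities, which require a cone condition, as does the usual construction of local polynomial reproductions (Wendland, 2005, Chapter 3). We are not aware of earlier lower bounds for the *best* separated point sets on irregular domains.

Three classical ideas enter below. Lemma 1(2) is Fekete's choice of nodes by maximal determinants. Polynomial curves were used to enter cusps by Pawłucki and Pleśniak (1986). The cusp in Theorem 4 is related to the "rooms and passages" domains of Sobolev space theory (Fraenkel, 1979).

## 3 Separation of points in an abstract setting

### 3.1 Conditions on the domain

Let $r\ge1$. A set $\Omega\subset\mathbb R^d$ satisfies the *arc condition of order $r$* if there are $\delta_0\in(0,1]$, $\Lambda\ge1$ and $D\in\mathbb N$ with the following property. For all $z\in\Omega$ and $0<\delta\le\delta_0$, there are a map $\Gamma:[0,1]\to\Omega$ with $\Gamma(0)=z$ and a polynomial curve $T$ of degree at most $D$ such that
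$$\delta|t-t'|\le|\Gamma(t)-\Gamma(t')|\le\Lambda\delta,\qquad|\Gamma(t)-T(t)|\le\Lambda\delta^r\qquad(t,t'\in[0,1]).\tag{4}$$

The map $\Gamma$ need not be continuous. Hence *every connected set* with more than one point satisfies the condition with $r=1$: take $T\equiv z$, and let $\Gamma(t)$ be any point of $\Omega$ at distance $\delta t$ from $z$.

A set $\Omega$ satisfies the *segment condition* if there is $\delta_0>0$ such that each $z\in\Omega$ has a unit vector $e$ with
$$x+te\in\Omega\qquad\text{for all }x\in\Omega\cap B(z,\delta_0),\ 0\le t\le\delta_0 .$$
This implies the arc condition of every order. By compactness, it holds for bounded domains that are locally the region above a continuous graph, and for their closures. It also holds for
$$\Omega_*:=\{x\in[0,1]^2:\ |x|\ge1\},$$
the closure of the test domain of Wenzel et al. (2022). Near each of its two cusps, take $e$ along the straight edge.

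### 3.2 Removal of clusters

From now on let
$$\nu_d:=\begin{cases}2,&d=2,\\1,&d\ge3,\end{cases}\qquad\kappa:=r+\nu_d-1 .$$
We replace each point of a given set by separated points on its arc. In the plane an arc has only one normal direction, and one extra point per cluster gains an order.

**Lemma 2.** *Let $\Omega$ satisfy the arc condition of order $r$, and let $\delta\le\delta_0$. Let $Z\subset\Omega$ be finite, with at most $A$ points in each ball of radius $\delta$. Then there is $X\subset\Omega$ with $|X|\le C|Z|$ and $q_X\ge\varepsilon\delta$ such that*
$$|p(z)|\le C\max_{X\cap B_z}|p|+C\delta^{\kappa}\sup_{B_z}|D^{\nu_d}p|\qquad(z\in Z,\ p\in\mathbb P_m),$$
*where $B_z:=B(z,4\Lambda\delta)$. The constants $C,\varepsilon>0$ depend only on $A,\Lambda,D,m,d$.*

*Proof.* Let $N:=\max(1,mD)$ and $I_j:=[\frac{2j}{2N+1},\frac{2j+1}{2N+1}]$ for $0\le j\le N$. For $z\in Z$ take $\Gamma_z,T_z$ as in (4). We choose successively points $a_{z,j}=\Gamma_z(t_{z,j})$ with $t_{z,j}\in I_j$, each at distance at least $\varepsilon\delta$ from $Z$ and from all points chosen before.

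This is possible for small $\varepsilon\le1$. Indeed, the number of points to be avoided within distance $(\Lambda+1)\delta$ of $z$ is bounded independently of $\varepsilon$. By (4), each of them excludes a set of parameters of diameter at most $2\varepsilon$. We also require $\varepsilon A<1$.

Let $\lambda_{z,j}$ be the weights of Lagrange extrapolation from $t_{z,0},\dots,t_{z,N}$ to $0$. They are bounded in terms of $N$. For a function $g$ on $[0,1]$ put $R_zg:=g(0)-\sum_j\lambda_{z,j}g(t_{z,j})$. Since $p\circ T_z$ has degree at most $N$,
$$p(z)-\sum_j\lambda_{z,j}p(a_{z,j})=R_z(p\circ\Gamma_z-p\circ T_z).\tag{5}$$
The right-hand side is at most $C\delta^r\sup_{B_z}|\nabla p|$ in modulus. For $d\ge3$, the set $X:=\{a_{z,j}\}$ therefore proves the lemma.

Let $d=2$. Join two points of $Z$ if their distance is less than $\varepsilon\delta$, and call the connected components *clusters*. A connected subset of $A+1$ points would lie in a ball of radius $A\varepsilon\delta<\delta$. Thus every cluster has at most $A$ points and diameter less than $\delta$.

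In each cluster fix a point $z_0$. Let $\theta$ be the unit vector along $a_{z_0,1}-a_{z_0,0}$, and let $\theta^\perp$ be a unit normal. The vectors $u_z:=R_z(\Gamma_z-T_z)$ do not depend on $p$, and $|u_z|\le C\delta^r$. Choose $z^*$ in the cluster with maximal $|u_z\cdot\theta^\perp|$. Let $X$ consist of all $a_{z,j}$ and of the point $z^*$ of each cluster. Then $q_X\ge\varepsilon\delta$.

Let $B$ be the ball $B_z$ of any point of a cluster. It contains the curves $\Gamma$ and $T$ of all points of that cluster. Put $\mu:=\max_{X\cap B}|p|$ and $S:=\sup_B|D^2p|$. By (5) and Taylor's formula, every $z$ in the cluster satisfies
$$p(z)=\nabla p(z_0)\cdot u_z+O(\mu+\delta^{r+1}S).$$
Since $|a_{z_0,1}-a_{z_0,0}|\ge\delta/(2N+1)$, we also have $|\nabla p(z_0)\cdot\theta|\le C(\mu/\delta+\delta S)$. Hence
$$p(z)=(\nabla p(z_0)\cdot\theta^\perp)(u_z\cdot\theta^\perp)+O(\mu+\delta^{r+1}S).$$
For $z=z^*$ the left-hand side is at most $\mu$ in modulus, so the product is $O(\mu+\delta^{r+1}S)$. By maximality, the same bound holds for every $z$ in the cluster. ∎

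## 4 Kernel interpolation with separated points

We study the optimal error under a separation constraint,
$$E_\Omega(n,q):=\inf\{\|P_X\|_\Omega:\ X\subset\Omega,\ |X|\le n,\ q_X\ge q\}.$$

### 4.1 Connection between polynomials and the power function

Our lower bounds come from polynomials that nearly vanish at all nodes in a ball.

**Lemma 3.** *Let $\nu\in\{1,2\}$ with $\nu\le s$, and let $0<4\rho\le L\le1$. Let $p$ be homogeneous of degree $\nu$ in $x-z$, with coefficients bounded by $1$. Suppose that $q_X\ge q$ for some $q\in(0,1]$, and that $|p|\le\eta$ on $X\cap B(z,L)$. Then*
$$|p(x)|\le C\,\frac{L^{\nu-s}}{\ell_\nu(\rho/L)}\,P_X(x)+C\eta q^{-s-d}\qquad(x\in B(z,\rho)).$$

*Proof.* We first construct $f=p\psi$, where $\psi$ is supported in $B(z,L)$, $0\le\psi\le1$ and $\psi=1$ on $B(z,\rho)$, such that $\|f\|\le CL^{\nu-s}/\ell_\nu(\rho/L)$. We may assume $z=0$. If $s>\nu$, take $\psi=\chi(\cdot/L)$ and use scaling.

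If $s=\nu$, let $J:=\lfloor\log_2(L/\rho)\rfloor$, $L_i:=2^{-i}L$ and $\psi:=J^{-1}\sum_{i=0}^{J-1}\chi(\cdot/L_i)$. The function $G(\xi):=|\xi|^{\nu+d}|\widehat{p\chi}(\xi)|$ is at most $C\min(|\xi|,|\xi|^{-1})$, so $\sum_iG(L_i\xi)\le C$. As $\tau=\nu+d/2$,
$$J^2|f|_\tau^2\le\int\Big(\sum_iG(L_i\xi)\Big)^2\frac{d\xi}{|\xi|^d}\le C\sum_i\int G(L_i\xi)\frac{d\xi}{|\xi|^d}\le CJ .$$
Together with $\|f\|_{L^2}\le C/J$, this gives $\|f\|\le CJ^{-1/2}$, as required.

Now let $g:=\sum_{x'\in X}f(x')\chi((\cdot-x')/q)$. There are at most $Cq^{-d}$ nonzero terms, so $\|g\|\le C\eta q^{-s-d}$. The function $f-g$ vanishes on $X$, and $P_X$ is bounded. Hence
$$|f(x)|\le P_X(x)\|f-g\|+|g(x)|\le P_X(x)\|f\|+C\|g\|.\qquad∎$$

### 4.2 Main result

Fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. For $r\ge1$ define
$$\Omega_r:=\{(t,y)\in(0,1)\times\mathbb R^{d-1}:\ |y|<w(t)\},\qquad w(t):=e^{-1/t^2}+\sum_{j\ge10}2^{-jr}\varphi\big(2^j(t-1/j)\big).$$
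This is a thin cusp that carries a sequence of disjoint beads. It does not depend on the kernel, and its boundary is locally Lipschitz except at the origin.

**Theorem 4.** *Let $r\ge1$. Recall that $\kappa=r+1$ for $d=2$ and $\kappa=r$ for $d\ge3$, and write $\nu=\nu_d$.*

1. *(Upper bound) Let $\Omega$ be bounded and satisfy the arc condition of order $r$. Then there are $c,C>0$ such that, for all large $n$ and $0<q\le cn^{-1/d}$,*
$$E_\Omega(n,q)\le C\big(n^{-s/d}+q^\kappa\ell_\nu(q)\big).$$
2. *(Lower bound) Let $\Omega$ be $\Omega_r$ or its closure. Then $\Omega$ satisfies the arc condition of order $r$. There is $c>0$ such that, for all large $n$ and $0<q\le n^{-1/d}$,*
$$E_\Omega(n,q)\ge c\Big(n^{-s/d}+\frac{q^\kappa\ell_\nu(q)}{(\log(e/q))^{2\max(s-\nu,0)}}\Big).$$

*Proof.* 1. Partition $\Omega$ by a grid of cubes of side $h:=C_0n^{-1/d}$. Let $Z$ be the union of the sets $Z_S$ from Lemma 1(2) over the nonempty cells $S$. Then $|Z|\le Ch^{-d}$, and each ball of radius $h$ contains at most $4^dM$ points of $Z$.

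Apply Lemma 2 with $A=4^dM$ and $\delta:=q/\varepsilon$. Choose $C_0$ so large that $|X|\le n$, and then $c$ so small that $\delta\le h$. The resulting set satisfies $q_X\ge q$.

Let $\|f\|\le1$ and $f|_X=0$. For $z\in Z$, take $p$ from Lemma 1(1) on $B_z$. Then $|p|\le C\delta^s$ on $X\cap B_z$, and Lemma 2 gives $|f(z)|\le C\delta^s+C\delta^\kappa\ell_\nu(q)$. By Lemma 1(2), it follows that $|f|\le Ch^s+Cq^\kappa\ell_\nu(q)$ on $\Omega$.

2. We first check the arc condition. Let $l:=\lceil r\rceil-1$. The summands in $w$ have disjoint supports, and their $l$-th derivatives have uniformly bounded Hölder seminorms of order $r-l$. Thus $w\in C^{l,r-l}[0,1]$, and in particular $w$ is Lipschitz. Through a point $(t_0,w(t_0)u)$ of $\Omega$ we take the arc
$$\Gamma(t):=\big(t_0\pm\delta t,\ w(t_0\pm\delta t)u\big),\qquad\delta\le1/4,$$
with the sign chosen so that it stays in $\Omega$. Replacing $w$ by its Taylor polynomial gives $T$.

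The term $n^{-s/d}$ of the lower bound follows from (2). If $s<\nu$, it dominates the other term because $\kappa\ge\nu$. So let $s\ge\nu$, and let $X\subset\Omega$ with $q_X\ge q$. Choose $j$ such that $\rho:=2^{-j}\in(q/14,q/7]$. Since $n$ is large, so is $j$, and $j\asymp\log(e/q)$.

On the bead $S:=\Omega\cap\{|t-1/j|\le\rho\}$ we have $w\le2\rho$, so $\operatorname{diam}S<q$. Hence $S$ contains at most one node $(t_*,y_*)$. If it contains none, put $(t_*,y_*):=(1/j,0)$. Let $z:=(t_*,0)$ and
$$p(t,y):=\begin{cases}(t-t_*)\,y,&d=2,\\ \theta\cdot y,&d\ge3,\end{cases}$$
where $\theta\in\mathbb R^{d-1}$ is a unit vector orthogonal to $y_*$. Then $p$ vanishes at $(t_*,y_*)$ and on the axis $y=0$.

Put $L:=1/(4j^2)$. For large $j$, the ball $B(z,L)$ meets no other bead and lies in $\{t\le1/(j-1)\}$. Therefore
$$|p|\le\eta:=e^{-(j-1)^2}\qquad\text{on }X\cap B(z,L).$$
On the other hand, $S\subset B(z,3\rho)$ contains all points with $|t-1/j|\le\rho/2$ and $|y|\le\rho^r/2$. At one of them, $|p|\ge\rho^\kappa/4$. Lemma 3 now gives
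$$\frac{\rho^\kappa}{4}\le C\,\frac{j^{2(s-\nu)}}{\ell_\nu(3\rho/L)}\,\|P_X\|_\Omega+Ce^{-(j-1)^2}q^{-s-d}.$$
The last term is $o(\rho^\kappa)$, and $\ell_\nu(3\rho/L)\asymp\ell_\nu(q)$. This proves the claim. ∎

### 4.3 Applications of the main result

#### 4.3.1 Existence of optimal quasi-uniform points

Call a sequence of sets $X_n\subset\Omega$ with $|X_n|\le n$ *rate-optimal* if $\|P_{X_n}\|_\Omega\le Cn^{-s/d}$. The sets need not be nested.

**Corollary 5.** *Rate-optimal quasi-uniform sequences exist on every bounded domain with the arc condition of order $r$ if and only if $s<\kappa$, or $s=\kappa$ and $r>1$. In particular:*

1. *They exist on every bounded domain if and only if $s<\nu_d$.*
2. *They exist for every $s$ on bounded domains with the segment condition.*

*Proof.* In the stated range, Theorem 4(1) with $q=cn^{-1/d}$ gives rate-optimal sets. Their fill distance is $O(n^{-1/d})$ by (2), so they are quasi-uniform.

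Conversely, quasi-uniform sets in a domain satisfy $q_{X_n}\ge ch_{X_n,\Omega}\ge cn^{-1/d}$. Outside the stated range, Theorem 4(2) shows that $n^{s/d}\|P_{X_n}\|_{\Omega_r}\to\infty$ for such sets. The two special cases follow from Section 3.1. ∎

Theorem 4 also measures how much clustering is needed. For $s>\kappa$, every rate-optimal sequence on $\Omega_r$ has $q_{X_n}\le n^{-s/(d\kappa)+o(1)}$, and some rate-optimal sequence has $q_{X_n}\ge n^{-s/(d\kappa)}$ for all large $n$.

#### 4.3.2 Greedy points on arbitrary domains

For $d\ge3$, Theorem 4 determines the worst-case separation of greedy points. In the plane, greedy points can cluster more strongly than that theorem requires.

**Theorem 6.**

1. *Every weak run on a bounded infinite set satisfies $\omega(q_{X_n})\ge c\gamma\sigma_{n-1}$ for $n\ge2$, with $c$ depending only on $k$. In particular, it is quasi-uniform if $s<1$. If the set contains a ball, then $\omega(q_{X_n})\ge c'n^{-s/d}$.*
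2. *Let $s\ge1$ and $d\ge3$. Every weak run on $\overline{\Omega_1}$ satisfies $\omega(q_{X_n})\le Cn^{-s/d}(\log n)^{2(s-1)}$ for all large $n$.*
3. *Let $s\ge1$, $d=2$ and $\lambda_n\to\infty$. There are a compact Jordan domain, depending on $k$ and $(\lambda_n)$, and an exact run on it with $\omega(q_{X_n})\le\lambda_nn^{-s/2}$ for infinitely many $n$.*

*Consequently, all exact runs on all compact domains are quasi-uniform if and only if $s<1$.*

*Proof.* 1. For $j<i\le n$, (3) and Lemma 1(1) give
$$\gamma\sigma_{n-1}\le v_i(x_i)-v_i(x_j)\le C\omega(|x_i-x_j|).$$
The remaining claims follow from (2).

2. Put $q:=\min(q_{X_n},n^{-1/d})$. By part 1, $\log(e/q)\le C\log n$. Theorem 4(2) and (1) then give the stated bound for $\omega(q)$. For large $n$ this bound forces $q<n^{-1/d}$, so $q=q_{X_n}$.

3. We attach small arrows to $K_0:=[-1,1]\times[-1,0]$ and start the run at $x_1=0$. The algorithm will select the tip of each arrow, and will later have to return to its head.

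Suppose we have a closed polygon $K$ with $K_0\subset K\subset[-1,1]^2$ that agrees with $K_0$ near $0$, and a finite exact run $x_1,\dots,x_n$ on it.

*Step 1: room for an arrow.* The function $P_0$ is constant, and $P_j(0)=0$ for $j\ge1$. Hence, for all sufficiently small $\varepsilon>0$, the sets $K$ and $K_0$ agree in $B(0,\varepsilon)$, and $P_j\le\sigma_j$ on this ball for all $j<n$.

Let $R:=[\varepsilon/4,\varepsilon/2]\times[0,\varepsilon/2]$, and continue the exact run on $K$. Then $\sigma_i\to0$ by (1), while $\max_RP_i$ stays bounded below by (2). Let $i\ge n$ be the first index with $\max_RP_i>\sigma_i$. The run $x_1,\dots,x_i$ remains exact if any part of $R$ is added to $K$.

*Step 2: the tip.* Since $2s>1$, both $\Phi$ and $P_i^2$ are $C^1$. Choose an interior point $(b,t_1)$ of $R$ at which $P_i>\sigma_i$, and put $g(t):=P_i(b,t)^2$. Then $g(0)\le\sigma_i^2<g(t_1)$.

By Sard's theorem, $g$ has a regular value in $(\sigma_i^2,g(t_1))$. Let $t_0>0$ be the first time it is attained, and let $a:=(b,t_0)$. Then $g'(t_0)>0$, and hence $g(t)\le g(t_0)-c(t_0-t)$ on $[0,t_0]$. As $P_i^2$ is Lipschitz on $R$, for small $\theta\in(0,1)$ the triangle
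$$\Delta:=\{(b+y,t):\ 0\le t\le t_0,\ |y|\le\theta(t_0-t)\}$$
lies in $R$, and $P_i\le P_i(a)$ on $\Delta$.

For small $\rho>0$ and $0<\eta<\theta\rho$, define the head $H:=\Delta\cap\{t\ge t_0-\rho\}$ and the polygon
$$K':=K\cup H\cup(\Delta\cap\{|y|\le\eta\}).$$
Then $x_1,\dots,x_i,a$ is an exact run on $K'$. Continue it, and let $\sigma_j$ now refer to $K'$.

*Step 3: the return.* Apply Lemma 3 with $\nu=1$, $z=a$, $p=y$, inner radius $2\rho$, and a fixed $L<\operatorname{dist}(a,K)$. At a corner of $H$ we have $|p|=\theta\rho$. Thus there is $c_1>0$, independent of small $\rho$ and $\eta$, such that
$$X\subset K',\ X\cap H=\{a\}\quad\Longrightarrow\quad\|P_X\|_{K'}\ge2c_1\omega(\rho)-C(\rho)\,\eta\min(1,q_X)^{-s-2}.\tag{6}$$

Let $N$ be the first index with $\sigma_N\le c_1\omega(\rho)$. By (2), $N\to\infty$ as $\rho\to0$, uniformly in $\eta$. In particular $a\in X_N$ for small $\rho$. By part 1, $\omega(q_{X_N})\ge c\sigma_{N-1}>cc_1\omega(\rho)$, so $q_{X_N}$ is bounded below independently of $\eta$.

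For $\eta$ small in terms of $\rho$, (6) therefore excludes $X_N\cap H=\{a\}$. Thus $H$ contains a second node, and $q_{X_N}\le2\rho$. By (1),
$$\omega(q_{X_N})\le2\omega(\rho)\le2\sigma_{N-1}/c_1\le(C/c_1)N^{-s/2}.$$
Choose $\rho$ so small that $C/c_1\le\lambda_N$, and then choose $\eta$.

*Step 4: the limit.* Repeat the construction with $K'$ and $X_N$, letting $\varepsilon\to0$. The arrows are disjoint and shrink to the origin, so the union of the polygons is a compact Jordan domain. Each stage preserves the exactness of the earlier selections. The resulting sequence is thus an exact run on the union.

For the last assertion of the theorem, note that quasi-uniform points in a compact domain satisfy $\omega(q_{X_n})\ge c\,\omega(n^{-1/d})$. For $s\ge1$ this contradicts part 2, and it contradicts part 3 with $\lambda_n=(\log n)^{1/4}$. ∎

## 5 Greedy points on planar cusps

We now turn to sets such as the test domain $\Omega_*$. Corollary 5 provides good quasi-uniform points on domains of this kind, and we ask whether the greedy algorithm finds such points.

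### 5.1 The exact algorithm

**Theorem 7.** *Let $d=2$ and $s>0$, and let $\Omega$ be bounded and satisfy the segment condition. For every exact run on $\Omega$ there is $c>0$ with $\operatorname{dist}(x_{n+1},X_n)\ge c\sigma_n^{1/s}$ for all $n\ge1$. In particular, the run is quasi-uniform.*

The idea is that a close pair can occur only in a long thin part of $\Omega$. Many earlier nodes lie in that part. Exact maximization forces their Newton basis functions to be large on one common cross-section, which contradicts (3).

*Proof.* The inequality implies $q_{X_n}\ge c\sigma_n^{1/s}\ge ch_{X_n,\Omega}$ by (2), and hence quasi-uniformity.

Suppose that the inequality fails, and put $h_n:=\sigma_n^{1/s}$, so that $h_n\to0$. Along a subsequence, which we refine freely, there are $z_n\in X_n$ with $|x_{n+1}-z_n|/h_n\to0$.

*Step 0: rescaling.* Use orthogonal coordinates $(t,y)$ with origin $z_n$ and unit length $h_n$, such that $e=(1,0)$ is the direction from the segment condition at $z_n$. Divide all function values by $\sigma_n$. Since $s=\tau-1$, this rescaling preserves $|\cdot|_\tau$. We keep the names of the nodes.

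The rescaled set $\Omega^{(n)}$ has the following property: for every fixed $R$ and all large $n$, if $u\in\Omega^{(n)}\cap B(0,R)$ and $0\le t\le R$, then $u+te\in\Omega^{(n)}$. Moreover, if $G\in H^\tau(\mathbb R^2)$ vanishes on $X_n$, then
$$|G|\le C_1\big(|G|_\tau+h_n^\tau\|G\|_{L^2}\big)\quad\text{on }\Omega^{(n)}.\tag{7}$$

We need the following transport principle. Let $|g_n|_\tau$ and $\sup_{\Omega^{(n)}}|g_n|$ be bounded. Let $u_n,u_n'\in\Omega^{(n)}$ be bounded with $u_n-u_n'\to0$, and let $b_n\ge0$ be bounded. Then
$$g_n(u_n+b_ne)-g_n(u_n'+b_ne)=g_n(u_n)-g_n(u_n')+o(1).\tag{8}$$
To see this, put $D_n(l):=g_n(u_n+lb_ne)-g_n(u_n'+lb_ne)$ for $l=0,1,\dots$. Every subsequence of $(D_n)$ has a further subsequence that converges pointwise to a bounded sequence. By Lemma 1(3), the differences of order $m+1$ of the limit vanish. The limit is therefore a bounded polynomial in $l$, hence constant. This proves (8).

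*Step 1: the set is close to finitely many lines.* Let $F_n$ be the rescaled $v_{n+1}$. By (3),
$$F_n|_{X_n}=0,\qquad F_n(x_{n+1})=1,\qquad|F_n|\le1\text{ on }\Omega^{(n)},\qquad|F_n|_\tau\le C .$$
Let $p_n\in\mathbb P_m$ be the Taylor polynomial at $0$ of the part of $F_n$ with frequencies $|\xi|\le1$. For each order above $m$, the derivatives of this part are bounded uniformly in $n$. The remaining part of $F_n$ is bounded in $H^\tau$. Hence $F_n-p_n$ is bounded in $H^\tau_{\rm loc}$, and thus locally equicontinuous.

Since $F_n(0)=0$, $F_n(x_{n+1})=1$ and $x_{n+1}\to0$, the norms $N_n$ of $p_n$ in $\mathbb P_m$ tend to infinity. We may assume that $F_n/N_n\to Q\in\mathbb P_m\setminus\{0\}$ in $H^\tau_{\rm loc}$, and hence locally uniformly.

If $u$ is a subsequential limit of points of $\Omega^{(n)}$, then $Q(u+te)=0$ for all $t\ge0$. Thus $Q$ vanishes on the horizontal line through $u$. This applies in particular to $u=0$. Factoring out all horizontal lines on which $Q$ vanishes, we get
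$$Q(t,y)=y^aW(y)U(t,y),\qquad a\ge1,\quad W(0)\ne0,\quad\deg W\le m-1<s,$$
where $U$ vanishes identically on no horizontal line. If $m=0$, this is already a contradiction.

On bounded sets and for large $n$, the set $\Omega^{(n)}$ lies in any given neighborhood of the lines $yW(y)=0$. Fix $t_0\ge1$ such that $U(t,y)\ne0$ whenever $t\ge t_0$ and $W(y)=0$.

*Step 2: there are many nodes near the line $y=0$.* Put $\chi_b(t,y):=\chi((t-b,y)/L)$. For $L\ge1$, scaling gives $|\chi_bW|_\tau\le CL^{\deg W-s}$, independently of $b$. Fix $L$ so large that $C_1|\chi_bW|_\tau<|W(0)|$. We claim that, for each fixed $b\ge t_0+L$,
$$\operatorname{dist}\big(X_n,\ [b-L,b+L]\times\{0\}\big)\to0.\tag{9}$$

Suppose instead that this distance stays bounded below along a subsequence. Let $\psi(y)$ be a smooth cutoff that equals $1$ near the real zeros of $W$. Choose its support so small that $y^aU\ne0$ on $\operatorname{supp}(\chi_b\psi)$. Define
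$$G_n:=\chi_bW+\chi_b\psi\,\frac{F_n/N_n-Q}{y^aU}.$$
Then $G_n\to\chi_bW$ in $H^\tau$. For large $n$, every node in $\operatorname{supp}\chi_b$ lies where $\psi=1$, and there $G_n=\chi_bF_n/(N_ny^aU)$. Thus $G_n$ vanishes on $X_n$. Applying (7) at $(b,0)$ and letting $n\to\infty$ gives $|W(0)|\le C_1|\chi_bW|_\tau$, a contradiction. This proves (9).

*Step 3: many of these nodes are recent.* Let $A$ be the constant of Lemma 9 in the appendix, and put $K:=6AL$. Call a node $x_i$, $i\le n$, *recent* if $\sigma_{i-1}<K^s\sigma_n$.

Fix $J\in\mathbb N$, and let $T:=t_0+3LJ$. Apply (9) to the disjoint segments $[t_0+3Lj,\,t_0+3Lj+2L]\times\{0\}$, $0\le j<J$. For large $n$ we obtain $J$ distinct nodes $x_i=(t_i,y_i)$ of $X_n$ with $0<t_i<T$ and $y_i\to0$.

These nodes are covered by at most $3LJ/K+1$ balls of radius $K$. By Lemma 9 with $\delta=Kh_n$, each such ball contains at most $A$ nodes that are not recent. Hence at least $J/2-A$ of our nodes are recent. We may assume that they belong to the same segments for all $n$.

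*Step 4: use of exactness.* Let $x_i$ be one of these recent nodes, and let $V_i$ be the rescaled $v_i$. Then $|V_i|\le K^s$ on $\Omega^{(n)}$.

By (8), $F_n(x_{n+1}+t_ie)-F_n(t_ie)\to1$. So for large $n$, one of these two points, say $w_i\in\Omega^{(n)}$, satisfies $|F_n(w_i)|\ge1/3$. Note that $w_i-x_i\to0$. Because the run is exact, $v_i(x_i)=\sigma_{i-1}$, and (3) gives
$$V_i(w_i)^2+F_n(w_i)^2\le V_i(x_i)^2\le K^{2s}.$$
It follows that $V_i(x_i)-V_i(w_i)\ge\alpha:=1/(18K^s)$.

Apply (8) to $V_i$ with $b_n=T-t_i$. For large $n$ we find a point of $\Omega^{(n)}$, tending to $(T,0)$, at which $|V_i|\ge\alpha/3$.

Let $S_n$ be the set of these points, one for each of our recent nodes. Then $\operatorname{diam}S_n\to0$. By Lemma 1(2), for large $n$ each $V_i$ has modulus at least $\alpha/(8M)$ somewhere on $Z_{S_n}$. Summing, and using (3) from the first recent index on, we obtain
$$\Big(\frac J2-A\Big)\Big(\frac{\alpha}{8M}\Big)^2\le\sum_{z\in Z_{S_n}}\ \sum_{i\text{ recent}}V_i(z)^2\le MK^{2s}.$$
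The numbers $A,K,M,\alpha$ do not depend on $J$, so this is false for large $J$. ∎

### 5.2 The weak algorithm

The bound (1) holds for every $\gamma>0$, and so does quasi-uniformity on Lipschitz domains for $s>1$. In contrast, Theorem 7 does not extend to all $\gamma$, even on $\Omega_*$.

**Proposition 8.** *Let $d=2$ and $s>1$. Every weak run on $\Omega_*$ satisfies $q_{X_n}\ge cn^{-s/(s+1)}$. For all sufficiently small $\gamma>0$, some weak run on $\Omega_*$ satisfies $q_{X_n}\le Cn^{-s/(s+1)}$ for infinitely many $n$.*

*Proof. Lower bound.* Let $n$ be large, and put $f:=v_{n+1}$ and $L:=\sigma_n^{1/(s+1)}$. Suppose that $v:=x_{n+1}-z$ has length at most $L^2$ for some $z\in X_n$.

There is a unit vector $e$ such that the points $z_l:=z+lLe$, $1\le l\le m+1$, lie in $\Omega_*$ at distance at least $L$ from both cusp tips. Since the cusps are quadratic, $\Omega_*\cap B(z_l,L^2)$ contains a ball of radius $cL^2$, on which $|f|\le\sigma_n$. Lemma 1(1) and the equivalence of norms on $\mathbb P_m$ give
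$$|\nabla f|\le C(\sigma_n+L^{2s})/L^2\le CL^{s-1}\qquad\text{on }B(z_l,L^2).$$
Hence $|\Delta_vf(z_l)|\le C|v|L^{s-1}$. By Lemma 1(3) with $a=Le$, the same bound holds at $z$. But $\Delta_vf(z)=f(x_{n+1})\ge\gamma L^{s+1}$, so $|v|\ge cL^2$. Finally, $L^2\ge cn^{-s/(s+1)}$ by (2).

*Example.* Use coordinates $(t,y)$, where $t$ is the first coordinate and $y$ is one minus the second. Then
$$\Omega_*=\{0\le t\le1,\ 0\le y\le1-\sqrt{1-t^2}\},\qquad t^2/2\le1-\sqrt{1-t^2}\le t^2 .$$
Given a finite run, choose $L$ so small that $U_L:=\Omega_*\cap\{t<L,\ y>0\}$ contains no node.

For $(t,y)\in U_L$, apply Lemma 1(3) at $(t,0)$ with $a=(L,0)$ and $v=(0,y)$. All points in this difference except $(t,y)$ lie in $\Omega_*\setminus U_L$, and $|v|\le L^2$. Therefore, for every $n$,
$$\sigma_n\le C_2\sup_{\Omega_*\setminus U_L}P_n+C_2L^{s+1},$$
with $C_2\ge1$ independent of $L$ and $n$. If $\gamma\le1/(2C_2)$, we can thus continue the run outside $U_L$ until $\sigma_n\le2C_2L^{s+1}$.

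At that moment, (2) gives $h_{X_n,\Omega_*}\le CL^{1+1/s}<L/8$, provided $L$ is small. Since $U_L$ contains no node, there is a node $z=(t_*,0)$ with $|t_*-L/2|<L/8$.

The function $y\,\chi(4((t,y)-z)/L)$ vanishes on $X_n$ and has norm at most $CL^{1-s}$. At the point $x:=(t_*,L^2/20)\in\Omega_*$ it shows that
$$P_n(x)\ge c_2L^{s+1}\ge\frac{c_2}{2C_2}\sigma_n,$$
with $c_2$ independent of $L$. For $\gamma\le c_2/(2C_2)$ we may select $x_{n+1}:=x$. Then (1) gives
$$q_{X_{n+1}}\le L^2\le C\sigma_n^{2/(s+1)}\le Cn^{-s/(s+1)} .$$
Repeating this construction gives the required run. ∎

For the linear Matérn kernel on $\Omega_*$, exact runs thus have separation distance of order $n^{-1/2}$, while the worst case for weak runs with small $\gamma$ is $n^{-3/5}$.

## 6 Conclusion

For the Sobolev kernels considered here, the convergence rate passes to every bounded domain, but for $s\ge\nu_d$ it may be attainable only with clustered points. Theorem 4 gives the necessary amount of clustering in terms of the smoothness of arcs inside the domain. Theorems 6 and 7 and Proposition 8 describe the corresponding behavior of the $P$-greedy algorithm.

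Several questions remain open. For $s>\nu_d$, the two bounds in Theorem 4 differ by a power of a logarithm. Theorem 6(3) concerns one exact run, with a chosen starting point and chosen tie-breaking. We do not know whether Theorem 7 holds for $d\ge3$, or for all $\gamma$ close to $1$. Finally, our results concern distances between nodes, and they do not decide whether the forced clusters worsen the conditioning of the kernel matrices.

## A Technical lemma

Greedy points may cluster, but only boundedly many of them fit into a ball of the natural radius.

**Lemma 9.** *There is $A\ge1$, depending only on $k$, such that for every exact run on any set $\Omega$, each ball of radius $\delta\le1$ contains at most $A$ nodes $x_i$ with $\sigma_{i-1}\ge\delta^s$.*

*Proof.* Let $C$ be the constant of Lemma 1(2), and fix $\varepsilon\le1$ with $2C\varepsilon^s\le1/2$. Split the part of $\Omega$ in the ball into a bounded number of sets $S$ of diameter at most $\varepsilon\delta$.

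Let $x_j,x_i\in S$ be two of the nodes in question, with $j<i$. By (3) and Lemma 1(2),
$$\sigma_{i-1}=v_i(x_i)-v_i(x_j)\le\sigma_{i-1}\sum_{z\in Z_S}|c_z(x_i)-c_z(x_j)|+\frac{\delta^s}{2}.$$
Since $\delta^s\le\sigma_{i-1}$, the vectors $(c_z(x_i))_{z\in Z_S}$ of these nodes have mutual $\ell^1$-distance at least $1/2$. They lie in $[-2,2]^{|Z_S|}$, so their number is bounded in terms of $M$. ∎
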